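# STOPPING THE INNER ITERATIONS IN FLEXIBLE CONJUGATE GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the flexible conjugate gradient (FCG) method for $A\mathbf u=\mathbf b$ when the preconditioner $B$ is applied by inner CG iterations. We ask which inner stopping tests give an outer convergence rate governed by $\operatorname{cond}(B^{-1}A)$ alone. The results are worst-case results in exact arithmetic, and the lower bounds hold for every truncation strategy that keeps at least one previous direction.

We first show that every test based only on the coefficients of the current inner run fails, unless it accepts nothing but exact solutions. With $\operatorname{cond}(B^{-1}A)$ bounded by a constant that depends on the test, order $\sqrt{\operatorname{cond}(B)}$ outer iterations per digit may be needed. For the usual test on the relative residual, with tolerance $\varepsilon\le1/2$, the failure already occurs with $\operatorname{cond}(B^{-1}A)\le2$, and the worst-case rate is uniform if and only if $\varepsilon^2\operatorname{cond}(B)$ is bounded. When the inner preconditioner is arbitrary, we find the exact order of the deterioration and show that any strictly decreasing convergence curve is possible even if $B=A$.

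We then give a test that carries one scalar from each outer iteration to the next and needs no eigenvalue bounds. It guarantees a rate of steepest descent type that is independent of $\operatorname{cond}(B)$, after a delay logarithmic in the condition numbers.

**Key words.** conjugate gradients, inner–outer iterations, variable preconditioning, stopping criteria

**AMS subject classifications.** 65F10, 65F08, 65Y20

## 1. Introduction.

Let the symmetric positive definite (SPD) system

$$A\,\mathbf u=\mathbf b \tag{1.1}$$

be solved by the conjugate gradient (CG) method with an SPD preconditioner $B$. Suppose that the systems

$$B\,\mathbf w=\mathbf r \tag{1.2}$$

are themselves solved only approximately, by inner CG iterations. The usual outer method is then flexible CG (FCG) [2, 18]. Typically $A$ and $B$ are both ill conditioned while $B^{-1}A$ is not. One expects the conditioning of $B$ to affect the cost of each inner solve, but not the number of such solves.

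The analyses of Golub and Ye [6] and Notay [18] support this expectation when each inner solution has a small relative error in the $B$-norm. Later work also starts from hypotheses of energy type. Examples are the negative result of Knyazev and Lashuk [12], in which a new preconditioner is freely chosen at each step, and the multigrid theory in [11]. Such hypotheses cannot be verified from the inner iteration alone. In practice one stops on the relative residual, or on an error estimate built from the inner CG coefficients [1, 15, 16, 17, 19].

It is well known that these quantities can be misleading for a single system, because the residual norms and error norms of CG can be prescribed independently [10, 14]. An inner–outer method, however, solves many systems (1.2). Their right-hand sides are generated by the method itself, and an occasional poor solution does little harm. In the discussion of his Theorem 3.1, Notay [18] accordingly suggests that the error in the $B$-norm should be close to the residual tolerance on average. To our knowledge this has been neither proved nor disproved. Güttel and Nyman [8, 9] have recently obtained bounds for flexible GMRES under inner residual tolerances. There the outer method minimizes the norm used in the test, which is not the case for FCG.

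We show that no such averaging takes place in the worst case, and that a small change in the test enforces it. After recalling the algorithm in section 2, we explain in section 3 how to construct systems on which FCG generates prescribed residuals. In section 4 we treat all tests that see only the coefficients of the current inner run. If such a test ever accepts an inexact solution, it can be misled at every step of an arbitrarily long outer iteration, on one system for which $B^{-1}A$ has a condition number bounded in terms of the test. Section 5 gives sharper results for the residual test, including the order of the tolerance that is necessary and sufficient for a uniform rate. In section 6 we analyze a test that remembers one number between inner solves. Conclusions are drawn in section 7.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\mathbf v\|_G^2=(\mathbf v,G\mathbf v)$, and $\operatorname{cond}$ for the ratio of the extreme eigenvalues. Inequalities between symmetric matrices refer to their quadratic forms. The extreme eigenvalues of $B^{-1}A$ are $\lambda_1\le\lambda_n$, and those of $B$ are $\mu_1\le\mu_n$. The SPD matrix $C$ preconditions the inner iteration. The numbers $\kappa$, $K$, $\chi$ denote bounds

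$$\operatorname{cond}(B^{-1}A)\le\kappa,\qquad \operatorname{cond}(B)\le K,\qquad \operatorname{cond}(C^{-1}B)\le\chi. \tag{1.3}$$

The coordinate vectors of $\mathbb R^N$ are $e_0,\dots,e_{N-1}$, and components with index $N$ or larger are taken to be zero. Arithmetic is exact.

## 2. Algorithm and stopping tests.

Let $m_0=0$ and $0\le m_{i+1}\le m_i+1$ be the truncation parameters.

ALGORITHM 2.1 (FCG). *Given $\mathbf u_0$, set $\mathbf r_0=\mathbf b-A\mathbf u_0$. For $i=0,1,\dots$, while $\mathbf r_i\neq0$, obtain $\mathbf w_i$ by applying CG with preconditioner $C$ to $B\mathbf w=\mathbf r_i$. This inner iteration starts from zero, makes at least one step, and ends as soon as the stopping test is met. Then set*

$$\mathbf d_i=\mathbf w_i-\sum_{k=i-m_i}^{i-1}\frac{(\mathbf w_i,A\mathbf d_k)}{(\mathbf d_k,A\mathbf d_k)}\,\mathbf d_k,\qquad 
\mathbf u_{i+1}=\mathbf u_i+\frac{(\mathbf d_i,\mathbf r_i)}{(\mathbf d_i,A\mathbf d_i)}\,\mathbf d_i,\qquad 
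\mathbf r_{i+1}=\mathbf b-A\mathbf u_{i+1}.$$

All our lower bounds assume

$$m_i\ge1\quad\text{for } i\ge1. \tag{2.1}$$

This covers the untruncated method, pure truncation to any positive length, and the mixed truncation–restart strategy of [18]. The upper bounds do not need (2.1).

Let $\mathbf s_i=\mathbf r_i-B\mathbf w_i$ be the final inner residual. The inner Galerkin condition $(\mathbf s_i,\mathbf w_i)=0$ gives

$$\gamma_i:=(\mathbf r_i,\mathbf w_i)=\|\mathbf w_i\|_B^2>0,\qquad \|\mathbf r_i\|_{B^{-1}}^2=\gamma_i+\|\mathbf s_i\|_{B^{-1}}^2. \tag{2.2}$$

The directions in the sum defining $\mathbf d_i$ are mutually $A$-orthogonal and are orthogonal to $\mathbf r_i$ [18, (2.1), (2.2)]. Hence $(\mathbf d_i,\mathbf r_i)=\gamma_i$ and $\|\mathbf d_i\|_A\le\|\mathbf w_i\|_A$. With $E_i=\|\mathbf u-\mathbf u_i\|_A^2$, it follows that

$$\Delta_i:=E_i-E_{i+1}=\frac{\gamma_i^2}{\|\mathbf d_i\|_A^2}\ \ge\ \frac{\gamma_i^2}{\|\mathbf w_i\|_A^2}\ \ge\ \frac{\gamma_i}{\lambda_n}. \tag{2.3}$$

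For $0<\delta<1$, we denote by $i_\delta$ the worst-case number of outer iterations needed to achieve $E_i\le\delta^2E_0$. The supremum is over all dimensions, right-hand sides, and matrices satisfying (1.3), with any further restriction on $C$ stated explicitly.

The *residual test* with tolerance $\varepsilon\in(0,1)$ is

$$\|\mathbf r-B\mathbf w\|\le\varepsilon\,\|\mathbf r\|. \tag{2.4}$$

To describe more general tests, let $C=I$. After $k$ steps, the inner iteration has computed $k$ step lengths and $k$ ratios of successive squared residual norms. We call a test *local* if its decision after step $k$ is a function of $k$ and these $2k$ numbers, the function being the same for all problems. No regularity of this function is required, and a zero residual always ends the iteration. The test is *nontrivial* if it stops with a nonzero residual for at least one pair $(B,\mathbf r)$.

The residual test is local, and so is a fixed number of steps. The same holds for tests on relative error estimates obtained from Gauss quadrature, with fixed or adaptive delay [1, 15, 19], or from Ritz values [16]. A Gauss–Radau test supplied with a valid lower bound for $\mu_1$ [5] is not local. Neither is a test whose tolerance depends on the outer iteration. Tests based on the coefficients of *preconditioned* CG reduce to the case $C=I$ by a change of variables, which replaces $K$ by $\chi$.

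We shall use the standard connection between CG and moments [5]. The $2k$ numbers above are determined by

$$(\mathbf r,B^j\mathbf r)/(\mathbf r,\mathbf r),\qquad j=1,\dots,2k. \tag{2.5}$$

The $k$th iterate is $P(B)\mathbf r$, where the polynomial $P$ has degree $k-1$ and is also determined by (2.5). The zeros of $1-tP(t)$ are the Ritz values.

## 3. Prescribed outer iterations.

We shall choose $B$, the outer residuals, and the inner solutions first, and only then the matrix $A$. The first lemma controls the conditioning of $B^{-1}A$. It rests on Krein's extension theorem [13] (see also [3]): if a linear map $T$ from a subspace of $\mathbb R^n$ into $\mathbb R^n$ satisfies $(Tx,y)=(x,Ty)$ on that subspace, then it extends to a symmetric matrix with the same norm.

LEMMA 3.1. *Let $B$ and $G$ be SPD matrices of orders $n$ and $N$, and let $R$, $W$ be $n\times N$ matrices such that*

$$W^TR=I,\qquad W^TBW\le a\,G,\qquad R^TB^{-1}R\le b\,G^{-1}. \tag{3.1}$$

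*If $\kappa\ge1$ and $ab\le(\kappa+1)^2/(4\kappa)$, in particular if $4ab\le\kappa$, then there is an SPD matrix $A$ with $AW=RG$ and $\operatorname{cond}(B^{-1}A)\le\kappa$.*

*Proof.* Put $c=\sqrt{ab}$, $t=(b/a)^{1/4}$, $Y=tB^{1/2}WG^{-1/2}$, and $Z=t^{-1}B^{-1/2}RG^{1/2}$. Then $Y^TZ=I$, $Y^TY\le cI$, and $Z^TZ\le cI$. For a unit vector $x$ we have $\|(Z\pm Y)x\|^2=v\pm2$, where $v=\|Yx\|^2+\|Zx\|^2\le2c$.

The map $(Z+Y)x\mapsto(Z-Y)x$ is therefore well defined, and its norm is at most $\tau=\sqrt{(c-1)/(c+1)}$. It is symmetric, because $(Z+Y)^T(Z-Y)=Z^TZ-Y^TY$. Let $T$ be a symmetric extension with $\|T\|\le\tau$, and let $M=(I+T)(I-T)^{-1}$. Then $M$ is SPD, $MY=Z$, and

$$\operatorname{cond}(M)\le\Big(\frac{1+\tau}{1-\tau}\Big)^2=\big(c+\sqrt{c^2-1}\big)^2\le\kappa .$$

The matrix $A=t^2B^{1/2}MB^{1/2}$ has the required properties. ∎

Given positive numbers $c_0,\dots,c_{N-1}$, let $\rho_i=c_{i+1}/c_i$. Let $L$ be the unit lower bidiagonal matrix with subdiagonal entries $-\rho_i$, and put $J=LL^T$.

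LEMMA 3.2. *Assume (2.1), $W^TR=I$, and $AW=RJ$. Suppose that, for each $i$, the inner solver maps every positive multiple of $Re_i$ to a nonzero multiple of $We_i$. If $\mathbf r_0=c_0Re_0$, then*

$$\mathbf r_i=c_iRe_i,\qquad E_i=\sum_{j=i}^{N-1}c_j^2\qquad(0\le i<N). \tag{3.2}$$

*Proof.* Since $W^TAW=J$, the vectors $\mathbf p_i=WL^{-T}e_i$ are $A$-orthonormal. Omitting terms whose index is out of range, we have

$$We_i=\mathbf p_i-\rho_{i-1}\mathbf p_{i-1},\qquad A\mathbf p_i=Re_i-\rho_iRe_{i+1},\qquad (Re_i,\mathbf p_i)=1 .$$

Suppose that $\mathbf r_i=c_iRe_i$ and that $\mathbf d_k$ is a nonzero multiple of $\mathbf p_k$ for $k<i$. By the first relation and (2.1), $\mathbf d_i$ is a nonzero multiple of $\mathbf p_i$. The other two relations then give $\mathbf u_{i+1}-\mathbf u_i=c_i\mathbf p_i$ and $\mathbf r_{i+1}=c_{i+1}Re_{i+1}$, with $\mathbf r_N=0$. Both claims follow. ∎

Except in Theorem 5.4, we take $c_i=\rho^i$ with $\rho=1-h$ and $0<h\le1/2$. Writing $\mathcal E(x)=\sum_{i=0}^{N-1}(x_i-x_{i+1})^2$, we then have

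$$(x,Jx)=\rho\,\mathcal E(x)+h^2\|x\|^2+\rho h\,x_0^2 .$$

Together with $\|L\|\le2$ and $(J^{-1})_{ii}=\|L^{-1}e_i\|^2\le(1-\rho^2)^{-1}$, this gives

$$h^2I\le J\le4I,\qquad \mathcal E(x)\le2(x,Jx),\qquad 1\le J_{ii}\le2,\qquad (J^{-1})_{ii}\le 1/h. \tag{3.3}$$

COROLLARY 3.3. *Assume (2.1), fix $h\in(0,1/2]$, and let the test be invariant under scaling of $\mathbf r$. Suppose that for every $N$ there are admissible $B$, $C$ and matrices $R$, $W$ with the following properties: (3.1) holds with $G=J$ and $ab\le(\kappa+1)^2/(4\kappa)$, and the inner solver maps each $Re_i$ to a nonzero multiple of $We_i$. Then*

$$i_\delta\ge\frac1{2h}\ln\frac1\delta .$$

*Proof.* Apply the two lemmas. For fixed $i$, (3.2) shows that $E_i/E_0\to\rho^{2i}$ as $N\to\infty$. Thus $i_\delta>i$ whenever $\rho^i>\delta$. Finally, $\ln(1/\rho)\le2h$. ∎

## 4. Local stopping tests.

By (1.3) we have $\operatorname{cond}(A)\le\kappa K$, so CG without any preconditioner needs at most $\lceil\frac12\sqrt{\kappa K}\ln(2/\delta)\rceil$ iterations. No nontrivial local test can guarantee a smaller order, even if the inner iterations are not counted.

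THEOREM 4.1. *Assume (2.1) and $C=I$. For every nontrivial local test there are positive constants $\kappa_0$, $K_0$, $c$, depending only on the test, such that*

$$i_\delta\ \ge\ c\,\sqrt{\kappa K}\,\ln\frac1\delta\qquad\text{for all }\kappa\ge\kappa_0,\ K\ge K_0,\ 0<\delta<1. \tag{4.1}$$

*Proof.* We arrange that every inner run reproduces the coefficients of one run that the test accepts.

*The accepted run.* Let the test stop after $k$ steps, with a nonzero residual, on some problem. The Lanczos matrix of order $k+1$ for that problem is SPD and unreduced. Border it to obtain an SPD unreduced tridiagonal matrix of order $p=2k+1$. Its spectral measure $\omega$ with respect to the first coordinate vector has positive weights $\omega_j$ at points $0<t_1<\dots<t_p$, and it has the same normalized moments (2.5) as the accepted problem.

On any problem with these moments, the inner solver stops after exactly $k$ steps and returns $P(B)\mathbf r$, with one fixed polynomial $P$. By (2.2), we may rescale $\omega$ so that

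$$\int P\,d\omega=\int tP^2\,d\omega=1. \tag{4.2}$$

Let $\xi\ge t_1$ be the smallest Ritz value. On $[0,\xi]$ we have $1-kt/\xi\le1-tP(t)\le1-t/\xi$, and so

$$1/\xi\le P(t)\le k/\xi\qquad(0\le t\le t_1). \tag{4.3}$$

Let $\ell_1,\dots,\ell_p$ be the Lagrange polynomials of degree $2k$ for the points $t_j$, and set

$$\Gamma=1+\xi\max_j\max_{0\le t\le t_1}\frac{|\ell_j(t)|}{\omega_j},\qquad \eta=\frac1{2(24\Gamma)^2}.$$

All these quantities depend only on the test.

*The hidden part of the spectrum.* Let $g\ge1$ and $h>0$ satisfy $gh^2\le1/4$, and put $H=J+(g-1)h^2I$. By (3.3),

$$J\le H\le gJ,\qquad gh^2I\le H\le5I. \tag{4.4}$$

Define the commuting SPD matrices

$$B_0=\tfrac15t_1H,\qquad F=\eta(\eta I+H)^{-1},\qquad R_0=\big(F\,P(B_0)^{-1}\big)^{1/2}.$$

Then

$$\tfrac16H\le I-F\le\eta^{-1}H. \tag{4.5}$$

The diagonal entries $f_i$ of $F$ are small. Indeed,

$$x_i^2=\sum_{j\ge i}(x_j-x_{j+1})(x_j+x_{j+1})\le2\|x\|\,\mathcal E(x)^{1/2}\le\sqrt{2/\eta}\ \big(x,(\eta I+H)x\big),$$

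which implies $f_i\le\sqrt{2\eta}$.

Let $\varphi_i$ be the spectral measure of $R_0e_i$ with respect to $B_0$. It is supported in $(0,t_1]$ and satisfies $\int P\,d\varphi_i=f_i$. By (4.3), its total mass is at most $\xi f_i$.

*Correction of the moments.* For $v\in\mathbb R^N$, define the symmetric matrix $T(v)$ by

$$(x,T(v)x)=\sum_{i=0}^{N-1}v_i\,(x_i-x_{i+1})(x_i-x_{i+2}).$$

It depends linearly on $v$ and has diagonal $v$. Writing $x_i-x_{i+2}$ as a sum of two consecutive differences, we find

$$|(x,T(v)x)|\le2\|v\|_\infty\,\mathcal E(x)\le4\|v\|_\infty\,(x,Hx). \tag{4.6}$$

For $j=1,\dots,p$, let

$$v^{(j)}_i=\omega_jf_i-\int\ell_j\,d\varphi_i,\qquad S_j=\omega_j(I-F)+T(v^{(j)}).$$

Then $\|v^{(j)}\|_\infty\le\omega_j\Gamma\sqrt{2\eta}=\omega_j/24$. Hence (4.5) and (4.6) give

$$0\le S_j\le2\omega_j(I-F). \tag{4.7}$$

Interpolation at the points $t_j$ is exact for $P$, so $\sum_jP(t_j)v_i^{(j)}=f_i-\int P\,d\varphi_i=0$. By (4.2) and the linearity of $T$,

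$$\sum_jP(t_j)S_j=I-F. \tag{4.8}$$

Now set

$$B=\operatorname{diag}(B_0,t_1I,\dots,t_pI),\qquad R=\big(R_0\ \ S_1^{1/2}\ \cdots\ S_p^{1/2}\big)^T,\qquad W=P(B)R .$$

Since $(S_j)_{ii}=\omega_j-\int\ell_j\,d\varphi_i$, every polynomial $\pi$ of degree at most $2k$ satisfies

$$(Re_i,\pi(B)Re_i)=\int\pi\,d\varphi_i+\sum_j\pi(t_j)\Big(\omega_j-\int\ell_j\,d\varphi_i\Big)=\int\pi\,d\omega .$$

The inner solver therefore maps $Re_i$ to $We_i$ for every $i$.

*The condition numbers.* By (4.8), $W^TR=F+(I-F)=I$. Using (4.2)–(4.5) and (4.7), we obtain

$$W^TBW=F\,P(B_0)B_0+\sum_jt_jP(t_j)^2S_j\le a_0H,\qquad a_0=k+\frac2\eta,$$

$$R^TB^{-1}R=F\,P(B_0)^{-1}B_0^{-1}+\sum_j\frac{S_j}{t_j}\le b_0H^{-1},\qquad b_0=\frac{5\xi}{t_1}+10\int\frac{d\omega}{t}.$$

Thus (3.1) holds with $G=J$, $a=ga_0$, and $b=b_0$. Moreover, $\operatorname{cond}(B)\le5t_p/(t_1gh^2)$.

Take $\kappa_0=4a_0b_0$ and $K_0=20t_p/t_1$. Given $\kappa\ge\kappa_0$ and $K\ge K_0$, choose $g=\kappa/\kappa_0$ and $h^2=K_0/(4gK)$. Then $gh^2\le1/4$, $4ab=\kappa$, and $\operatorname{cond}(B)\le K$. Corollary 3.3 yields (4.1) with $c=(\kappa_0K_0)^{-1/2}$. ∎

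In these examples the inner solver acts as the same matrix $P(B)$ on all the outer residuals, and all the search directions are mutually $A$-orthogonal. This is why keeping more directions does not help.

## 5. The residual test.

The constant $\kappa_0$ in Theorem 4.1 may be very large. For the residual test it can be replaced by 2, and the dependence on the tolerance can be made explicit. We begin with the elementary upper bound obtained by converting between norms.

PROPOSITION 5.1. *With the test (2.4) and $\varepsilon\le1/2$,*

$$i_\delta\le\Big\lceil2\kappa\,\min\{1+4\varepsilon^2K,\ \chi\}\,\ln\frac1\delta\Big\rceil. \tag{5.1}$$

*Proof.* The test implies $\|\mathbf s_i\|\le2\varepsilon\|B\mathbf w_i\|$, so $\|\mathbf s_i\|_{B^{-1}}^2\le4\varepsilon^2K\gamma_i$. The first inner step alone gives $(\mathbf r_i,\mathbf w)\ge\|\mathbf r_i\|^2_{B^{-1}}/\chi$, and further steps increase this inner product. By (2.2) and (2.3),

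$$E_i\le\|\mathbf r_i\|_{B^{-1}}^2/\lambda_1\le\kappa\,\min\{1+4\varepsilon^2K,\ \chi\}\,\Delta_i ,$$

and (5.1) follows. ∎

### 5.1. Preconditioned inner iterations.

The bound (5.1) allows the worst loss between the two norms at every outer step. Up to a constant, this loss can occur.

THEOREM 5.2. *Assume (2.1) and use the test (2.4). Let $\kappa\ge2$, and suppose that*

$$z:=\min\Big\{\frac{\varepsilon^2K}{400},\ \sqrt{\frac{\chi}{10\kappa}}\Big\}\ge2 .$$

*Then $i_\delta\ge\frac19\kappa z\ln(1/\delta)$. In particular, if $C$ is unrestricted, $\varepsilon\le1/2$, and $\varepsilon^2K\ge800$, then*

$$\frac{\kappa\,\varepsilon^2K}{3600}\,\ln\frac1\delta\ \le\ i_\delta\ \le\ \Big\lceil9\,\kappa\,\varepsilon^2K\,\ln\frac1\delta\Big\rceil. \tag{5.2}$$

*Proof.* Put

$$g=\frac{2(\kappa+1)^2}{9\kappa},\qquad\text{so that}\qquad\max\{1,\tfrac29\kappa\}\le g\le\tfrac12\kappa. \tag{5.3}$$

Let $h=1/(gz)$ and $H=\big(J^{-1}+\frac{g-1}4I\big)^{-1}$, and let $D$ be the diagonal part of $H$. By (3.3), $J/g\le H\le J$ and $H\le(4/g)I$. Hence $1/g\le D_{ii}\le4/g$ and $H\le4D$.

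With $\nu=1/73$, define $B=\operatorname{diag}(I,KI)$ and

$$W=\begin{pmatrix}\sqrt{1-\nu}\;H^{1/2}\\ \sqrt{\nu/K}\;H^{1/2}\end{pmatrix},\qquad 
R=\begin{pmatrix}(H^{-1/2}-\nu H^{1/2}D^{-1})/\sqrt{1-\nu}\\ \sqrt{\nu K}\;H^{1/2}D^{-1}\end{pmatrix}.$$

Multiplication gives $W^TR=I$ and $W^TBW=H$. Using $H\le4D$ twice, we also find

$$R^TB^{-1}R=\frac{H^{-1}-2\nu D^{-1}+\nu D^{-1}HD^{-1}}{1-\nu}\le\frac{1+8\nu}{1-\nu}\,H^{-1}=\tfrac98H^{-1}. \tag{5.4}$$

Thus (3.1) holds with $G=J$, $a=1$, and $b=9g/8=(\kappa+1)^2/(4\kappa)$.

It also holds with $G=I$, $a=4/g$, and $b=\frac98(g^2z^2+g/4)$. For these values, $4ab\le20gz^2\le\chi$. Lemma 3.1 therefore provides an SPD matrix $C$ with $CW=R$ and $\operatorname{cond}(C^{-1}B)\le\chi$.

For $\mathbf r=Re_i$, the first inner iterate is $We_i/D_{ii}$. The second block of its residual $\mathbf s$ vanishes. By (2.2), (3.3), and (5.4),

$$\|\mathbf s\|^2=\|\mathbf s\|_{B^{-1}}^2\le\|\mathbf r\|_{B^{-1}}^2\le\tfrac98\big(gz+\tfrac g4\big)\le\tfrac{81}{64}\,gz .$$

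On the other hand, $\|\mathbf r\|^2\ge\nu K/D_{ii}\ge gK/292$. Since $400z\le\varepsilon^2K$, the test is met. Corollary 3.3 gives $i_\delta\ge\frac12gz\ln(1/\delta)\ge\frac19\kappa z\ln(1/\delta)$. The upper bound in (5.2) follows from (5.1). ∎

Thus, for fixed $\kappa\ge2$ and $\delta$, and for tolerances $\varepsilon\le1/2$, the count $i_\delta$ stays bounded if and only if $\min\{\varepsilon^2K,\chi\}$ does. Unless $C$ is already a uniformly good preconditioner, the worst case requires $\varepsilon=O(K^{-1/2})$.

### 5.2. Unpreconditioned inner iterations.

The examples attaining (5.2) use a poor inner preconditioner. The next theorem shows that the threshold $\varepsilon=O(K^{-1/2})$ is the same without one. By a change of variables, it also applies to the test on the preconditioned residual norm $\|\cdot\|_{C^{-1}}$, with $\chi$ in place of $K$.

THEOREM 5.3. *Assume (2.1) and $C=I$, and use the test (2.4). There are absolute constants $c,c'>0$ such that, if $\kappa\ge2$, $\varepsilon\le1/2$, and $\varepsilon^2K\ge c'$, then*

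$$i_\delta\ \ge\ c\,\varepsilon\sqrt{\kappa K}\,\ln\frac1\delta. \tag{5.5}$$

*Proof.* We construct residuals for which the inner iteration stops after two steps. Let $\nu\in(0,1/8]$ be a small absolute constant. The constants implied by $O(\nu)$ below are absolute, and for vectors and matrices this notation refers to the norm.

Take $g$ from (5.3), suppose $gh^2\le1/4$, and let $H=J+(g-1)h^2I$, so that (4.4) holds. Let $D$ be the diagonal part of $H$ and $\hat H=D^{-1/2}HD^{-1/2}$. This matrix is SPD and tridiagonal with unit diagonal, so $\hat H\le2I$. Since $H_{00}\ge1$ and $H_{jj}\ge2\rho$ for $j\ge1$, we have $\hat H_{01}^2\le1/2$ and $\hat H_{j,j+1}^2\le1/4$ for $j\ge1$. Therefore

$$\|(I-\hat H)e_i\|^2\le3/4. \tag{5.6}$$

Define $M$ by $\varepsilon^2(1+M)=9/10$, so that $M\ge2.6$. Put $\sigma=(M-1)/\nu$ and $P(t)=1-t/\sigma$, and note that $M/\sigma\le2\nu$. For $x\in[1/2,2]^N$, let

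$$X=\operatorname{diag}(x),\qquad Q=X-\nu\hat H,\qquad B_0=Q^{-1/2}\hat HQ^{-1/2},$$

$$B=\operatorname{diag}\big(B_0,(\sigma-1)I\big),\qquad \hat R=\begin{pmatrix}Q^{1/2}\\ (M\hat H)^{1/2}\end{pmatrix}.$$

Here $I/4\le Q\le2I$ and $\|B_0\|\le8<\sigma-1$. The choice of $\sigma$ gives

$$\hat R^TP(B)\hat R=Q+\frac{M-1}{\sigma}\hat H=X. \tag{5.7}$$

*Choice of $x$.* For $\mathbf r=\hat Re_i$ we have $\|\mathbf r\|^2=x_i-\nu+M$, and

$$U_i:=(P(B)\mathbf r,BP(B)\mathbf r)=1+O(\nu),\qquad V_i:=(\mathbf r,BP(B)\mathbf r)=1+M+O(\nu).$$

The map that sends $x$ to the vector with components $(M-\nu)U_i/(V_i-U_i)=1+O(\nu)$ is continuous. For small $\nu$ it maps the cube $[1/2,2]^N$ into itself, so it has a fixed point by Brouwer's theorem. We choose this point. Then $x_i=1+O(\nu)$ and $\|\mathbf r\|^2U_i=x_iV_i$.

Put $\alpha=x_i/U_i=1+O(\nu)$. By the last identity and (5.7), the vector $\mathbf s=\mathbf r-\alpha BP(B)\mathbf r$ is orthogonal to $\mathbf r$ and to $P(B)\mathbf r$. Hence $\alpha P(B)\mathbf r$ is the second CG iterate.

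*The test.* We now have $Q=I+O(\nu)$, $B_0=\hat H+O(\nu)$, and $\varepsilon^2\|\mathbf r\|^2=9/10+O(\nu)$. The first CG step length is $\|\mathbf r\|^2/(1+M(\sigma-1))=O(\nu)$. After this step, the first block of the residual still has squared norm $1+O(\nu)$. For small $\nu$ the test is not met.

After the second step, the first block of $\mathbf s$ is $(I-\hat H)e_i+O(\nu)$. The second block is a multiple, say by $\tau$, of the second block of $\mathbf r$. From $(\mathbf s,\mathbf r)=0$ and $\hat H_{ii}=1$ we get $\tau M=O(\nu)$. By (5.6), $\|\mathbf s\|^2\le3/4+O(\nu)$, and the test is met.

*The condition numbers.* Set $W=P(B)\hat RD^{1/2}$ and $R=\hat RX^{-1}D^{-1/2}$. The inner solver maps $Re_i$ to a nonzero multiple of $We_i$, and $W^TR=I$ by (5.7). Since $0\le P(B_0)\le I$,

$$D^{-1/2}W^TBWD^{-1/2}\le\Big(1+\frac{M(\sigma-1)}{\sigma^2}\Big)\hat H\le(1+2\nu)\hat H .$$

Furthermore,

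$$D^{1/2}R^TB^{-1}RD^{1/2}=\hat H^{-1}-2\nu X^{-1}+\Big(\nu^2+\frac M{\sigma-1}\Big)X^{-1}\hat HX^{-1}\le(1+O(\nu))\,\hat H^{-1},$$

where we used $\hat H^{-1}\ge I/2$. By (4.4), we obtain (3.1) with $G=J$ and $ab\le(1+O(\nu))g$. For small $\nu$ this is at most $9g/8=(\kappa+1)^2/(4\kappa)$.

Finally, $B_0\ge(gh^2/6)I$ and $\sigma\le1/(\nu\varepsilon^2)$. The choice $gh^2=6/(\nu\varepsilon^2K)$ gives $\operatorname{cond}(B)\le K$, and it is allowed when $\varepsilon^2K\ge24/\nu$. Corollary 3.3 and (5.3) yield (5.5). ∎

### 5.3. An exact preconditioner.

Suppose that $B=A$. If all $m_i$ are zero, the outer step length is 1 by (2.2), and the residual test gives $\|\mathbf r_i\|\le\varepsilon^i\|\mathbf r_0\|$. Orthogonalizing the directions can destroy this behavior. The following statement is in the spirit of the theorem of Greenbaum, Pták, and Strakoš for GMRES [7]. It places no bound on $K$ or $\chi$.

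THEOREM 5.4. *Let $0<\varepsilon<1$ and $f_0>f_1>\dots>f_l>0$. There are SPD matrices $A=B$ and $C$, and an initial residual, such that FCG with the test (2.4) and any truncation satisfying (2.1) gives $\|\mathbf u-\mathbf u_i\|_A=f_i$ for $i=0,\dots,l$.*

*Proof.* Extend the sequence to $f_0>\dots>f_{N-1}>f_N=0$ with $N\ge3$ odd, and form $J$ from $c_i^2=f_i^2-f_{i+1}^2$. For an SPD matrix $\Omega$ to be chosen, take

$$R=\Omega^{1/2},\qquad W=\Omega^{-1/2},\qquad A=B=RJR,\qquad C=\Omega .$$

For the right-hand side $Re_i$, the first inner iterate is $We_i/J_{ii}$. Its residual is $Rz_i$, where $z_i=e_i-Je_i/J_{ii}$. By Lemma 3.2, it suffices to ensure that

$$(z_i,\Omega z_i)\le\varepsilon^2\,\Omega_{ii}\quad\text{for all } i. \tag{5.8}$$

The nonzero entries of $z_i$ are exactly those at the neighbors of $i$. As $N$ is odd, every odd index has two neighbors. We can therefore construct recursively a vector $y$, nonzero at all even indices and zero at all odd ones, that is orthogonal to every $z_i$.

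Let $\Pi$ be the projector onto the odd coordinates, and put $\Omega=I+M_1\Pi+M_2yy^T$. For odd $i$, (5.8) reads $\|z_i\|^2\le\varepsilon^2(1+M_1)$, which holds for large $M_1$. For even $i$, it reads $(1+M_1)\|z_i\|^2\le\varepsilon^2(1+M_2y_i^2)$, which then holds for large $M_2$. ∎

## 6. A stopping test with memory.

By Theorem 4.1, a reliable test needs information beyond the coefficients of the current inner run. A lower bound for $\mu_1$ would suffice, but it is often unavailable. Tolerances tending to zero, like the forcing sequences of [4], demand ever more accurate inner solves. We show that the outer iteration itself supplies enough information.

Let $\theta_0$ be any Rayleigh quotient of $B$, for instance a diagonal entry. At outer step $i$, stop the inner iteration when

$$\|\mathbf r_i-B\mathbf w\|^2\le\varepsilon^2\,\theta_i\,(\mathbf r_i,\mathbf w). \tag{6.1}$$

After forming $\mathbf d_i$, set

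$$\theta_{i+1}=\min\Big\{\theta_i,\ \frac{(\mathbf d_i,A\mathbf d_i)}{(\mathbf d_i,\mathbf d_i)}\cdot\frac{(\mathbf r_i,\mathbf w_i)}{(\mathbf w_i,A\mathbf w_i)}\Big\}. \tag{6.2}$$

The number $(\mathbf r_i,\mathbf w)$ can be accumulated from the inner CG coefficients, and $(\mathbf w_i,A\mathbf w_i)$ follows from the orthogonalization coefficients. Compared with the residual test, the only new vector operation is the inner product $(\mathbf d_i,\mathbf d_i)$.

With $\mu_1$ in place of $\theta_i$, (6.1) is the classical sufficient condition for a small error in the $B$-norm. Replacing $\mu_1$ by a computed estimate is also a familiar device [16], but it forfeits the guarantee for the individual solve. Here too, $\theta_i$ may exceed $\mu_1$ by any factor up to $K$. The guarantee below concerns the outer iteration as a whole.

THEOREM 6.1. *Let $0<\varepsilon<1/4$ and use (6.1), (6.2), with any SPD inner preconditioner and any truncation. Then*

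$$\frac{\|\mathbf u-\mathbf u_i\|_A}{\|\mathbf u-\mathbf u_0\|_A}\le2\kappa K\,q^{(i-\log_2(\kappa K))/2},\qquad q=1-\frac{1-\sqrt{2\varepsilon+8\varepsilon^2}}{1+16\varepsilon}\cdot\frac{4\kappa}{(\kappa+1)^2}. \tag{6.3}$$

*Each inner solve takes at most $\big\lceil\frac12\sqrt\chi\,\ln(3\sqrt{\kappa K}/\varepsilon)\big\rceil$ steps.*

*Proof.* The two factors in (6.2) are at least $\lambda_1\mu_1$ and $1/\lambda_n$, respectively. Hence

$$\mu_1/\kappa\le\theta_{i+1}\le\theta_i\le\mu_n. \tag{6.4}$$

By (2.2), the test is met as soon as the relative inner error in the $B$-norm is at most $\varepsilon/\sqrt{2\kappa K}$. The standard CG bound $2\exp(-2k/\sqrt\chi)$ for that error after $k$ steps proves the last assertion.

Put $c=\varepsilon/2$ and define the regularized error measure

$$\Psi(\mathbf r,\theta)=\min_{\mathbf s}\Big\{\|\mathbf r-\mathbf s\|_{A^{-1}}^2+\frac{\|\mathbf s\|^2}{c\lambda_1\theta}\Big\}=\big(\mathbf r,(A+c\lambda_1\theta I)^{-1}\mathbf r\big). \tag{6.5}$$

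The product $\theta\,\Psi(\mathbf r,\theta)$ is nondecreasing in $\theta$. We shall show that $\theta_i\Psi(\mathbf r_i,\theta_i)$ contracts at all but a few steps.

Fix $i$ and drop it from the notation. Write $\theta'=\theta_{i+1}$, $\mathbf x=\mathbf u_{i+1}-\mathbf u_i$, $\Psi=\Psi(\mathbf r_i,\theta')$, and $\Psi'=\Psi(\mathbf r_{i+1},\theta')$. Let $\mathbf s_*$ be the minimizer that defines $\Psi$. We insert it into the definition of $\Psi'$ and use $(\mathbf r,\mathbf x)=\|\mathbf x\|_A^2=\Delta$. This gives

$$\Psi'\le\Psi-\Delta+2\|\mathbf s_*\|\,\|\mathbf x\|,\qquad\text{where}\qquad\|\mathbf s_*\|^2\le c\lambda_1\theta'\Psi. \tag{6.6}$$

Since $\mathbf x$ is a multiple of $\mathbf d$, (6.2), (2.2), and (2.3) imply

$$\theta'\|\mathbf x\|^2\le\frac{\Delta\,\gamma}{\|\mathbf w\|_A^2}\le\min\Big\{\frac\Delta{\lambda_1},\ \frac{\Delta^2}{\gamma}\Big\}. \tag{6.7}$$

The first bound in (6.7) shows that, at every step,

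$$\Psi'\le\Psi-\Delta+2\sqrt{c\,\Psi\Delta}\le(1+c)\Psi. \tag{6.8}$$

Suppose now that $\theta'\ge\theta_i/2$. Taking the final inner residual for $\mathbf s$ in (6.5) and using the test, we obtain

$$\Psi\le\|B\mathbf w\|_{A^{-1}}^2+4\varepsilon\gamma/\lambda_1. \tag{6.9}$$

We use this in two ways. First, $\|B\mathbf w\|_{A^{-1}}^2\le\gamma/\lambda_1$, so $\|\mathbf s_*\|^2\le c(1+4\varepsilon)\theta'\gamma$. The second bound in (6.7) then gives

$$2\|\mathbf s_*\|\,\|\mathbf x\|\le\sqrt{2\varepsilon+8\varepsilon^2}\;\Delta .$$

Second, let $\kappa_*=(\kappa+1)^2/(4\kappa)$. The Kantorovich inequality reads $\|B\mathbf w\|_{A^{-1}}^2\|\mathbf w\|_A^2\le\kappa_*\gamma^2$. With (2.3), it gives $\|B\mathbf w\|_{A^{-1}}^2\le\kappa_*\Delta$. Also $\gamma/\lambda_1\le\kappa\Delta\le4\kappa_*\Delta$. Hence (6.9) yields

$$\Psi\le(1+16\varepsilon)\,\kappa_*\Delta .$$

Inserting these two estimates into (6.6), we find $\Psi'\le q\Psi$.

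Let $j$ be the number of steps among the first $i$ at which $\theta$ decreases by more than a factor 2. By (6.4), $j\le\log_2(\kappa K)$. We apply (6.8) at those steps and the contraction at the others. The monotonicity of $\theta\,\Psi(\mathbf r,\theta)$ then gives

$$\theta_i\Psi(\mathbf r_i,\theta_i)\le(1+c)^jq^{\,i-j}\,\theta_0E_0\le\kappa K\,q^{\,i-\log_2(\kappa K)}\,\mu_nE_0 .$$

Finally, $A\ge\lambda_1\mu_1I$, (6.5), and (6.4) imply

$$E_i\le\Big(1+\frac{c\,\theta_i}{\mu_1}\Big)\Psi(\mathbf r_i,\theta_i)\le\frac{2\kappa}{\mu_1}\,\theta_i\Psi(\mathbf r_i,\theta_i).$$

The last two inequalities prove (6.3). ∎

For any fixed $\varepsilon<1/4$, the theorem gives

$$i_\delta=O\Big(\kappa\ln\frac{2\kappa K}{\delta}\Big),$$

to be compared with (4.1) and (5.2). The conditioning of $B$ now contributes only an additive logarithmic term. As $\varepsilon\to0$, the factor $\sqrt q$ tends to $(\kappa-1)/(\kappa+1)$, which is also the limit of the bound proved in [18, Theorem 3.1] under a hypothesis on the $B$-norm of the inner errors.

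One may instead use the $C^{-1}$-norm in (6.1), the product $(\mathbf d_i,C\mathbf d_i)$ in (6.2), and a Rayleigh quotient of $C^{-1}B$ for $\theta_0$. By a change of variables, the theorem then holds with $K$ replaced by $\chi$.

## 7. Conclusions.

Spectral equivalence of $A$ and $B$ does not by itself give a uniform convergence rate for inner–outer CG. Every nontrivial local test admits systems on which the same misleading inner run recurs at all outer steps. For the residual test, a tolerance of order $\operatorname{cond}(B)^{-1/2}$ is necessary as well as sufficient in the worst case, unless the inner preconditioner is uniformly good. Carrying the scalar (6.2) between inner solves removes the dependence of the rate on $\operatorname{cond}(B)$, at the price of a logarithmic delay.

Some questions remain open. Our examples are constructed algebraically. They do not contradict the good behavior reported in [6, 18], and we do not know whether they have counterparts among standard discretizations of elliptic problems. For $C=I$ the threshold on the tolerance is sharp, but above it a gap remains between the lower bound of order $\varepsilon\sqrt{\kappa K}$ and the upper bound of order $\kappa\varepsilon^2K$. Finally, Theorem 6.1 does not quantify the acceleration obtained by keeping previous directions, and the practical efficiency of the new test has still to be assessed numerically.
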